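# Exact Bayesian reconstruction of financial networks under a scale-invariant fitness prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Stress tests require bilateral liabilities, while the data often contain only their row and column sums. Bayesian methods for sparse networks fill this gap by Markov chain Monte Carlo. We show that one natural hierarchical model can be solved exactly. Its loans have exponential amounts, and banks borrow and lend in proportion to fitnesses with a scale-invariant prior. For all generic totals and any number of loans, the posterior is generated by a simple stack procedure. This gives a formula for the likelihood and an exact sampler.

Suppose there are $N$ totals and $M$ loans, and every cell of the matrix may be used. Then an independent draw costs $O((M+N^2)\log(M+1))$ expected operations on real numbers, however unequal the banks are. The cost is $O(M\log M)$ when $M\ge(1+\varepsilon)N$ for a fixed $\varepsilon>0$.

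A zero diagonal, or any bounded number of excluded cells per bank, can be imposed by rejection. In the version with random $M$, we prove that the cost is then $O(N\log N)$ for large $N$, provided that the totals, measured in mean loan sizes, are bounded and their average is bounded away from zero.

**Key words:** Financial network, network reconstruction, systemic risk, Dirichlet process, exact sampling, bipartite map.

## 1 Introduction

Whether the failure of one bank brings down another depends on who owes what to whom. Balance sheets show how much each bank has borrowed and lent in total, but rarely name the counterparties. A stress test must therefore work with a matrix known only through its margins.

Gandy & Veraart (2016) turned this into a problem of Bayesian inference. They place a prior on sparse weighted networks, condition on the totals, and report posterior default probabilities. Their posterior has no explicit description, so they explore it with a Gibbs sampler. They prove that its moves connect the admissible matrices under suitable conditions, but give no bound on the length of run required. The difficulty is that a sparse posterior is spread over exponentially many faces of a transportation polytope, and the faces that exist depend on the subset sums of the data.

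We ask whether a meaningful sparse prior can be conditioned on arbitrary totals exactly, at about the cost of writing down one network. We make three contributions.

First, we solve a fitness model for all generic totals and at every density (Theorem 3.2). Borrowers place their debt on a stack, lenders take their claims from the top, and random cuts move pieces of debt to the top. We show that this procedure is a volume-preserving bijection onto a space on which the posterior is uniform.

Second, we derive an exact sampler whose running time, for a given number of loans, is bounded uniformly in the totals (Theorem 4.1). It is within a logarithmic factor of the number of loans once that number exceeds the minimum by a constant factor. We know of no earlier exact polynomial-time sampler for a sparse network posterior that covers all generic totals and all densities.

Third, we treat excluded cells. The first two results allow every borrower to borrow from every lender, as in a bank–firm credit network. Interbank matrices also have a zero diagonal. For large systems of banks of bounded size, with a random number of loans, we show that imposing it costs only a constant factor (Theorem 4.2).

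Our prior is not one of those used by Gandy & Veraart (2016), and we prove nothing about their sampler. It is a Dirichlet process model for edges, of the kind studied by Williamson (2016), Caron & Fox (2017) and Crane & Dempsey (2018).

The usual point estimates are the Kullback–Leibler matrix (Upper & Worms, 2004) and the minimum density matrix (Anand et al., 2015). Without excluded cells, these arise at the two ends of our family of posteriors (Proposition 5.1). Cimini et al. (2015) sample networks that match the totals on average. Hałaj & Kok (2013) give a randomised construction that is not derived from a prior. Scott & Gandy (2021) use a Markov chain to fix strengths exactly and degrees approximately. Recently, OpenAI (2026) gave an exact polynomial-time sampler for uniform contingency tables, and Chen & Liu (2026) gave an approximation scheme for tables with log-concave cell weights. Neither result covers sparse priors such as ours, which are not log-concave.

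Our proofs are closest to work on the enumeration of maps. Kochetkov (2013) showed that there are $(N-2)!$ weighted bicoloured plane trees with $N$ generic vertex weights, and Lu & Song (2026) gave a permutation model for them. The case of our bijection without cuts is thus essentially known. Yakovlev (2022) treats weighted maps with one face, and Barazer (2022) gives recursions for related volumes. We need the sum over all genera and all numbers of faces, with the vertex weights fixed.

Our exploration of a map resembles the encodings of unweighted hypermaps by Ossona de Mendez & Rosenstiehl (2004) and Cori (2009). The idea of representing surplus edges by points under an excursion comes from random graph theory (Spencer, 1997), where Broutin et al. (2021) combine it with a last-in-first-out queue. We also use the cycle lemma (Spitzer, 1956) and the switching method (McKay, 1984).

## 2 The network and its totals

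There are $m$ borrowers (rows) and $n$ lenders (columns), and $N=m+n$. A bank that both borrows and lends has a row and a column. The entry $L_{ij}\ge0$ is the amount that $i$ owes to $j$. We observe the row sums $l\in(0,\infty)^m$ and the column sums $a\in(0,\infty)^n$, with $\sum_i l_i=\sum_j a_j=A$. An index $v$ runs over all $N$ rows and columns, and $b_v$ denotes the total of $v$.

**Definition 2.1** (Generic totals). *A set of rows $I$ and columns $J$ is* balanced *if $\sum_{i\in I}l_i=\sum_{j\in J}a_j$. The totals are* generic *if only the empty set and the full set are balanced.*

This is condition (11) of Gandy & Veraart (2016). It holds outside finitely many hyperplanes, and we assume it throughout.

A *configuration* consists of $M$ numbered loans, each with a cell and a positive amount. The entry $L_{ij}$ is the sum of the amounts in cell $(i,j)$. The loans are the edges of a bipartite multigraph on the rows and columns, and $d_v$ denotes the degree of $v$. Every component of this graph is balanced, so the graph is connected. Hence
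$$k:=M-N+1\ge0 .$$

Fix the cells of the loans. The amounts with the prescribed totals form a $k$-dimensional polytope, possibly empty. Its *volume* is Lebesgue measure in the amounts of the $k$ loans outside a spanning tree. These $k$ amounts and $N-1$ of the totals are a unimodular linear function of all $M$ amounts. Thus volume does not depend on the tree, and it is the measure obtained by conditioning Lebesgue measure on the totals.

## 3 A solvable fitness model

### 3.1 The model

Let $u$ and $w$ be independent $\operatorname{Dirichlet}(\kappa,\dots,\kappa)$ vectors of borrowing and lending fitnesses. Draw $M$ from a prior $\varpi$. Then draw $M$ independent loans with
$$\mathbb P(\text{cell}=(i,j))=u_iw_j,\qquad \text{amount}\sim\operatorname{Exponential}(\lambda).$$

After integrating out the fitnesses, an assignment of cells has probability proportional to
$$\frac{\prod_v\Gamma(d_v+\kappa)}{\Gamma(M+m\kappa)\,\Gamma(M+n\kappa)}.$$
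The amounts have density $\lambda^Me^{-\lambda A}$. We take $\kappa=0$, which corresponds to the scale-invariant prior $dx/x$ on each unnormalised fitness. The *posterior* is then the law on configurations whose density with respect to volume is proportional to
$$\frac{\varpi(M)\,\lambda^M}{((M-1)!)^2}\prod_v(d_v-1)!. \tag{1}$$

We consider two versions.

* In the **fixed version**, $M$ is prescribed and $\lambda$ drops out. By the Ewens formula, (1) is then also the posterior under a proper prior: borrowers and lenders are drawn from two independent Dirichlet processes with any concentration parameters, and only those with a loan are observed.
* In the **random version**, $\varpi(M)=1/(M(M+1))$. The mean loan size $1/\lambda$ then controls the density of the network.

Up to elementary factors, the likelihood of the totals given $M=N-1+k$ is
$$R_k=\frac1{(M-1)!}\sum_{\text{assignments of cells}}\ \prod_v(d_v-1)!\cdot\text{volume}. \tag{2}$$

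### 3.2 The stack

We represent the debt of borrower $i$ by a vertical interval of length $l_i$. A *stack* is a pile of segments of these intervals, each keeping its orientation. There are three operations.

* **Push $i$.** Put the whole interval of row $i$ on top.
* **Cut at height $y$.** Split the segment that contains height $y$ and move its *lower* part to the top. The gap closes.
* **Pop $j$.** Remove the top $a_j$ units, splitting a segment if necessary. Each piece removed is a loan held by lender $j$.

**Definition 3.1** (History). *A* history *with $k$ cuts is a sequence of $N+k$ operations, starting from the empty stack, in which each row is pushed once, each column is popped once, and the height is positive after every operation but the last. It is* regular *if every cut, and every pop except the last, splits a segment at an interior point.*

We measure histories by counting the order of the operations and using Lebesgue measure for the heights of the cuts. A regular history produces $m+k+(n-1)=M$ loans.

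It is convenient to give each row and column an arrival time $T_v\in[0,1]$. The height of the stack and the area below it are
$$X(s)=\sum_i l_i\,\mathbb I(T_i\le s)-\sum_j a_j\,\mathbb I(T_j\le s),\qquad W=\int_0^1X(s)\,ds=\sum_ja_jT_j-\sum_il_iT_i .$$
Let $\mathcal P$ be the event that $X\ge0$ on $[0,1]$.

**Theorem 3.2** (Stack representation). *Let the totals be generic and $k\ge0$. Almost every history with $k$ cuts is regular. The loans produced by a uniformly distributed history, numbered at random, follow the posterior of the fixed version with $M=N-1+k$. Moreover,*
$$R_k=\sum h_k(x_1,\dots,x_{N-1})=\frac{(N+k)!}{k!}\int_{[0,1]^N}W^k\,\mathbb I(\mathcal P)\,dT. \tag{3}$$
*The sum is over the orderings of the $N$ labelled steps $+l_i$ and $-a_j$ whose partial sums $x_1,\dots,x_{N-1}$ are positive, and $h_k$ is the sum of all monomials of degree $k$.*

The proof is in Appendix A. Since $W\le A$, formula (3) also shows that (1) can be normalised in the random version.

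## 4 Sampling

### 4.1 An exact sampler

Let $Q_\lambda$ be the law under which the arrival times are independent, $T_i$ has density proportional to $e^{-\lambda l_it}$, and $T_j$ has density proportional to $e^{\lambda a_jt}$ on $[0,1]$. Their joint density is $e^{\lambda W}/Z_\lambda$. With $\beta_v=\lambda b_v/2$,
$$Z_\lambda=\prod_v\frac{\sinh\beta_v}{\beta_v},\qquad \mu(\lambda):=\mathbb E_{Q_\lambda}[\lambda W]=\sum_v(\beta_v\coth\beta_v-1).$$
For $k\ge1$ put $g(z)=(z_+/k)^ke^{k-z}$, which lies in $[0,1]$.

**Algorithm 1** (Exact draw from the posterior).

1. In the fixed version with $k\ge1$, choose $\lambda$ with $k\le\mu(\lambda)\le k+1$.
2. Draw $T\sim Q_\lambda$. Accept it with probability $\mathbb I(\mathcal P)\,g(\lambda W)$ in the fixed version and $\mathbb I(\mathcal P)$ in the random version. Repeat until a draw is accepted.
3. In the region $\{(s,y):0<y<X(s)\}$, draw $k$ independent uniform points in the fixed version, or a Poisson process of intensity $\lambda$ in the random version. A point $(s,y)$ is a cut at time $s$ and height $y$.
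4. Perform all operations in order of time and return the loans.

For $k=0$, steps 1–3 are replaced by the following. Order the rows and columns uniformly at random, and rotate the order so that it starts just after the smallest partial sum.

We count arithmetic operations, comparisons, exponentials, logarithms and uniform random numbers at unit cost.

**Theorem 4.1** (Exactness and running time). *For all generic totals, Algorithm 1 samples exactly from the posterior. In the fixed version, the acceptance probability is at least $c\,(k+1)/(N+k)$ and the expected cost is at most*
$$C\Big(k+\frac{N^2}{k+1}\Big)\log(N+k),$$
*where $c,C>0$ are universal constants. In the random version, both bounds hold with $\mu(\lambda)$ in place of $k$.*

The proof is in Appendix A. If $\alpha$ is the acceptance probability in the fixed version with $k\ge1$, then (3) reads
$$R_k=\alpha\,\frac{(N+k)!}{k!}\Big(\frac{k}{e\lambda}\Big)^k\prod_v\frac{\sinh\beta_v}{\beta_v}.$$
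For $k\ge\varepsilon N$, the likelihood is therefore an explicit product over the banks, up to a factor between two positive constants that depend only on $\varepsilon$.

### 4.2 Excluded cells

Let $\mathcal F$ be a set of cells in which no loan may lie, for instance the diagonal of an interbank matrix. Known entries can be treated by subtracting them from the totals, excluding their cells, and applying the model to what remains.

The target is now the posterior conditioned on having no loan in $\mathcal F$. Whenever this event has positive probability, repeating Algorithm 1 until it occurs gives an exact draw. The next theorem gives conditions under which this is efficient.

**Theorem 4.2** (Zero diagonal and known entries). *For each $K\ge1$ there are $c_K>0$ and $N_K$ with the following property. Consider the random version with generic totals and $N\ge N_K$. Suppose that*
$$\lambda b_v\le K\ \text{ for all }v,\qquad \lambda A\ge N/K,$$
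*and that $\mathcal F$ has at most $K$ cells in each row and each column. Then the posterior probability that no loan lies in $\mathcal F$ is at least $c_K$. An exact draw from the conditioned posterior has expected cost $O_K(N\log N)$.*

The proof is in Appendix B.

## 5 Consequences for systemic risk assessment

### 5.1 Stress tests with guaranteed error

Fix a shock and any clearing mechanism. The draws are independent and exact, so Hoeffding's inequality applies. With probability at least $1-\delta$, a sample of $\lceil\log(2N/\delta)/(2\eta^2)\rceil$ networks gives the posterior default probabilities of all banks to within $\eta$. No burn-in, thinning or convergence diagnostic is needed.

### 5.2 Toy example

Let $l=(7,3)$, $a=(6,4)$ and $M=4$, so that $k=1$. Consider the history "push 1, cut at height 2, pop 2, push 2, pop 1". It gives lender 2 two loans of amount 2 to borrower 1. It gives lender 1 a loan of amount 3 to each borrower.

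In (3), the four orderings that begin with both rows contribute 80. The other two contribute 12 and 16, so $R_1=108$. Evaluating (2) directly gives the same total: the contributions are 52 from $L_{21}=3$, 44 from $L_{21}=0$, and 12 spread uniformly over $0<L_{21}<3$.

Suppose borrower 2 repays nothing and lender 1 has net worth 2. The Kullback–Leibler matrix has $L_{21}=1.8$ and predicts that lender 1 survives. Its posterior default probability is $56/108=14/27$.

### 5.3 Relation to the standard reconstructions

Let $n_{ij}$ be the number of loans in cell $(i,j)$. Put $\varphi(x)=x/(1-e^{-x})$ and $q_\lambda=Q_\lambda(\mathcal P)$.

**Proposition 5.1.** *Let the totals be generic, with no excluded cells.*

*(i) For $M=N-1$, the posterior is supported exactly on the matrices with the given totals and the fewest nonzero entries.*

*(ii) In the random version,*
$$1\le\frac{\mathbb E[(M+1)\,n_{ij}]}{\varphi(\lambda l_i)\,\varphi(\lambda a_j)}\le\frac1{q_\lambda}.$$

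*(iii) In the random version with fixed totals, $L_{ij}\to l_ia_j/A$ in probability as $\lambda\to\infty$.*

The proof is in Appendix A. The family thus runs from the minimum density matrices to the Kullback–Leibler matrix. When $\mu(\lambda)\ge\varepsilon N$, Theorem 4.1 bounds $1/q_\lambda$, and (ii) is a gravity law for the number of loans up to a constant factor.

## 6 Conclusion

Under a scale-invariant fitness prior, conditioning a sparse network on all its totals reduces to conditioning one walk to stay nonnegative. This gives exact posterior samples for all generic balance sheets and at every density.

Two questions remain open. Rejection may be slow for a zero diagonal when the network is dense or a few banks dominate it, and Theorem 4.2 does not cover those cases. The bijection also does not accommodate prior affinities between particular pairs of banks.

## A Proofs

### Proof of Theorem 3.2

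*Step 1: maps.* A *map* is a configuration together with a cyclic order of the loans in each row and in each column. We write $\sigma e$ and $\tau e$ for the successors of a loan $e$ in its row and its column. A configuration carries $\prod_v(d_v-1)!$ maps.

A *rooted map* has one distinguished loan and no numbering. By connectedness, every loan can be reached from the root using $\sigma$ and $\tau$. A rooted map therefore has no symmetries and has $M!$ distinct numberings. A numbered map has $M$ possible roots. Hence $R_k$ is the total volume of the rooted maps with $M$ loans, and the posterior of the fixed version is the image of normalised volume on them.

A regular history defines a rooted map. Let $\sigma$ order the loans of a row upwards along its original interval. Let $\tau$ order the loans of a column upwards as they lay when popped. Close both orders cyclically, and take the lowest loan of the last pop as the root. We show that this is a volume-preserving bijection.

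*Step 2: the inverse.* Take a rooted map. A *block* is a run $e,\sigma e,\dots,\sigma^re$ of distinct loans. We maintain a stack of blocks, each read upwards. To *open* a column at a loan $f$ is to put its loans $f,\tau f,\tau^2f,\dots$ on the stack, in this order, as separate blocks.

Begin by opening the column of the root at the root. While the stack is nonempty, let $B$ be the top block and let $f$ be the $\sigma$-successor of its last loan.

* (a) If $f\in B$, then $B$ is a whole row. Delete it.
* (b) If $f$ lies in another block $B'$, then $f$ is the first loan of $B'$. Take $B$ off the top and attach it to the bottom of $B'$.
* (c) Otherwise $f$ has never entered the stack, because its row has not been deleted. Open its column at $f$ and merge $f$ with $B$.

Each step lowers by one the number of blocks plus the number of loans that have not yet entered. So the procedure stops. At that point the set of loans that have entered is closed under $\sigma$ and $\tau$, and hence contains all loans. There have thus been $M$ steps: $m$ of type (a), $n-1$ of type (c), and $k$ of type (b).

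Regard a block as a segment whose length is the sum of its amounts. Read backwards, (a) is a push, (b) is a cut, (c) is a pop that splits a segment, and the initial opening is the last pop. We obtain a regular history that produces the given rooted map.

Conversely, apply the procedure to the map of a regular history. The initial opening restores the stack as it was before the last pop. Suppose inductively that the procedure has restored the stack as it was after some operation.

* If that operation was a push, the top segment is a whole row, and (a) undoes it.
* If it was a cut, the upper neighbour of the top segment in its row is the other part of the segment that was cut. This part is in the stack, and (b) undoes the cut.
* If it was a pop, that upper neighbour is the lowest loan just removed, and (c) undoes the pop.

The procedure therefore recovers the history, and the correspondence is a bijection.

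*Step 3: volume.* Fix the order of the operations and the segment that each one splits. There are finitely many such types. At any stage, consider the lengths of all pieces, whether in the stack or already removed. We claim that they are a unimodular linear function of the totals and cut heights used so far.

A push adds one parameter and one piece of that length. A cut or a non-final pop replaces a length $z$ by $\xi$ and $z-\xi$, where $\xi$ is the new parameter minus a sum of other lengths. Both changes are unimodular, which proves the claim. The last pop changes no length. So the $M$ amounts are a unimodular function of $N-1$ totals and the $k$ cut heights. For fixed totals, Lebesgue measure on the cut heights is therefore carried to volume.

*Step 4: regularity.* A cut almost never falls on a boundary between segments. Suppose the first irregular operation is the $n'$-th pop, with $n'<n$, and that it follows $m'$ pushes and $k'$ cuts. There are then $m'+k'+n'-1$ pieces.

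Assign the pieces still in the stack to a fictitious column. The pieces now form a multigraph on $m'+n'+1$ vertices, whose totals do not depend on the cut heights. It is connected, since a component avoiding the fictitious column would contradict genericity. Hence $k'\ge1$, and the lengths lie in an affine space of dimension $k'-1$. By Step 3 they are an injective affine function of the $k'$ cut heights. Those heights thus lie in a null set.

*Step 5: the formulas.* A cut made while the stack has height $x$ contributes a factor $x$ to the measure of a history. Summing over the numbers of cuts between consecutive arrivals gives the first expression in (3).

Now attach increasing times in $[0,1]$ to the $N+k$ operations. This divides the measure by $(N+k)!$. A timed history is the same as a vector $T\in\mathcal P$ together with an unordered set of $k$ points under the graph of $X$. Here genericity ensures that $X$ is strictly positive between the first and last arrivals. For given $T$, these sets of points have measure $W^k/k!$. This gives the second expression. ∎

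### Proof of Theorem 4.1

*Exactness.* By Step 5 above, the arrival times of a uniform timed history have density proportional to $W^k\mathbb I(\mathcal P)$. Given these times, the cuts are independent and uniform under the graph. Algorithm 1 produces this law because
$$W_+^k=\Big(\frac k{e\lambda}\Big)^ke^{\lambda W}g(\lambda W). \tag{4}$$
For $k=0$, each cyclic order has exactly one rotation with positive proper partial sums, so the output is again a uniform history.

In the random version, (1) and Step 1 give a rooted map the weight $\lambda^M/(M+1)!$. This is proportional to $\lambda^k/(N+k)!$, so a timed history has weight $\lambda^k$. Summing over the cuts, $T$ has density proportional to $e^{\lambda W}\mathbb I(\mathcal P)$. Given $T$, the cuts are Poisson with intensity $\lambda$.

*Rotation.* For the rest of this proof, $\mathbb E$ refers to independent uniform times. Rotating all times by $-s$ modulo 1 preserves their law and changes the area to $W_s=W-X(s)$. Put $W^*=\max_sW_s$, so that $0\le W^*\le A$.

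The times divide the circle into $N$ arcs. By genericity, $X$ is minimal on exactly one of them. Let $D$ be its length. The rotated times lie in $\mathcal P$ exactly when $s$ lies in this arc. Averaging over $s$ gives $\mathbb E[W^k;\mathcal P]=\mathbb E[D\,(W^*)^k]$.

Given the cyclic order, the arc lengths are uniform on a simplex, and $W^*$ is a linear form in the lengths other than $D$. Hence $D\sim\operatorname{Beta}(1,N-1)$ is independent of $W^*/(1-D)$. It follows that
$$\mathbb E[W^k;\mathcal P]=\frac{\mathbb E[(W^*)^k]}{N+k}. \tag{5}$$

*A correlation bound.* For a row $i$, direct integration gives
$$\mathbb E_{Q_\lambda}e^{-\beta_i\mathbb I(T_i\le s)}=e^{-\beta_is}\,\frac{\cosh((1-2s)\beta_i/2)}{\cosh(\beta_i/2)}.$$
For a column $j$, the same formula holds with $-\beta_j$ in place of $\beta_i$. In the product over all $v$ the exponential factors cancel, because $\sum l_i=\sum a_j$. Put $\Lambda=\sum_v\log\cosh(\beta_v/2)$. Convexity of $\log\cosh$ yields
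$$\frac{\mathbb E\,e^{\lambda(W_0+W_s)/2}}{Z_\lambda}=\mathbb E_{Q_\lambda}e^{-\lambda X(s)/2}\le e^{-2\Lambda\min(s,1-s)}. \tag{6}$$
The integral of the right side over $[0,1]$ is at most $1/\max(1,\Lambda)$.

Let $Y_s=\psi(W_s)$, where $\psi\ge0$ is nondecreasing. Then $\int Y_s\,ds\le\psi(W^*)^{1/2}\int Y_s^{1/2}ds$. The Cauchy–Schwarz inequality and rotation invariance give
$$(\mathbb EY_0)^2\le\mathbb E[\psi(W^*)]\int_0^1\mathbb E\big[(Y_0Y_s)^{1/2}\big]\,ds. \tag{7}$$

The variance of $\lambda W$ under $Q_\lambda$ is $\sum_v(1-\beta_v^2/\sinh^2\beta_v)$. Comparing summands as $\beta\to0$ and as $\beta\to\infty$ shows that, with universal constants,
$$\Lambda\ge c\mu,\qquad \operatorname{Var}_{Q_\lambda}(\lambda W)\le C\mu .$$
Also $\lambda A-N\le\mu\le\lambda A$, since $\beta\le\beta\coth\beta\le\beta+1$ and $\sum_v\beta_v=\lambda A$.

*Acceptance in the random version.* Take $\psi(z)=e^{\lambda z}$. Then (6) and (7) give $\mathbb Ee^{\lambda W^*}\ge Z_\lambda\max(1,\Lambda)$. By (5) and Jensen's inequality for a Poisson variable,
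$$Z_\lambda q_\lambda=\mathbb E\sum_{k\ge0}\frac{(\lambda W^*)^k}{k!\,(N+k)}\ge\mathbb E\,\frac{e^{\lambda W^*}}{N+\lambda W^*}.$$
Therefore
$$q_\lambda\ge\frac{\max(1,\Lambda)}{N+\lambda A}\ge c\,\frac{\mu+1}{N+\mu}.$$

*Acceptance in the fixed version.* Let $k\ge1$ and $\psi(z)=z_+^k$. The arithmetic–geometric mean inequality and (4) give
$$(Y_0Y_s)^{1/2}\le\Big(\frac k{e\lambda}\Big)^ke^{\lambda(W_0+W_s)/2}.$$
Combining (4)–(7), we obtain
$$\alpha\ge\big(\mathbb E_{Q_\lambda}g(\lambda W)\big)^2\,\frac{\max(1,\Lambda)}{N+k}.$$

It remains to bound the first factor. Under $Q_\lambda$, the variable $\lambda W$ has mean in $[k,k+1]$ and variance at most $Ck$. By Cantelli's inequality, it exceeds $k-\sqrt k/2$ with probability at least some universal $c_0>0$. By Chebyshev's inequality, it exceeds $k+C_0\sqrt k$ with probability at most $c_0/2$, for some universal $C_0\ge1$. Between these two values $g\ge e^{-C_0^2}$, because $\log(1+t)-t\ge-t^2$ for $t\ge-1/2$. Hence $\alpha\ge c(k+1)/(N+k)$.

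*Cost.* As a function of $\lambda A$, the mean $\mu$ is increasing and 1-Lipschitz. Bisection on $\lambda A\in[k,k+N+1]$ therefore completes step 1 in $O(N\log N)$ operations. Each trial in step 2 costs $O(N\log N)$.

Store the stack in a balanced search tree that records the total length in each subtree. Steps 3 and 4 then cost $O(\log(M+1))$ per loan. In the random version, the number of cuts is dominated by a Poisson variable of mean $\lambda A\le N+\mu$. Adding these costs gives the stated bounds. ∎

### Two tools for the random version

First, the cuts can be generated by a Poisson process $\Pi$ of intensity $\lambda$ on the product of the row intervals with the time interval $[0,1]$. A point is ignored unless its position is in the stack at its time. This gives the right law, because at each time the correspondence between heights and positions preserves length and is determined by the past.

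Second, let $\mathbb P^{ij}$ be the law under which $T_i=0$ and $T_j=1$ for a row $i$ and a column $j$, and the other times are as under $Q_\lambda$. On $\mathcal P$, the cuts are Poisson as before.

**Lemma A.1.** *For every nonnegative function $F$ of a rooted map, the posterior of the random version satisfies*
$$\mathbb E\Big[(M+1)\sum_{e\text{ in cell }(i,j)}F(\text{map rooted at }e)\Big]=\frac{\varphi(\lambda l_i)\varphi(\lambda a_j)}{q_\lambda}\,\mathbb E^{ij}[F;\mathcal P].$$

*Proof.* Given the map, the root is uniform. So the left side equals $\mathbb E[(M+1)MF;\ \text{root in cell }(i,j)]$.

The bottom segment of the stack always belongs to the first row pushed. Indeed, a cut leaves its upper part in place, and a non-final pop leaves its lower part. Hence the root lies in cell $(i,j)$ exactly when the history begins with $i$ and ends with $j$.

Under the posterior, such a history has density $\lambda^k/((M+1)!\,Z_\lambda q_\lambda)$. Under $Q_\lambda$, the density of $T_i$ at 0 is $\varphi(\lambda l_i)$, and that of $T_j$ at 1 is $\varphi(\lambda a_j)$. Under $\mathbb P^{ij}$ only $M-1$ operations have free times, so the same history has density
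$$\frac{\lambda^k}{(M-1)!\,Z_\lambda\,\varphi(\lambda l_i)\varphi(\lambda a_j)}.$$
Comparing the two densities proves the lemma. ∎

### Proof of Proposition 5.1

(i) Every matrix with the given totals has connected support, and so has at least $N-1$ nonzero entries. The vertices of the transportation polytope attain this bound. The matrices that attain it are those of the configurations with $N-1$ loans, and each has positive weight in (1).

(ii) Take $F=1$ in Lemma A.1. Moving $T_i$ to 0 and $T_j$ to 1 can only raise $X$. Hence $q_\lambda\le\mathbb P^{ij}(\mathcal P)\le1$.

(iii) Put $\delta=\lambda^{-1/2}$. With $Q_\lambda$-probability tending to one, all rows arrive before $\delta$ and all columns after $1-\delta$. This event implies $\mathcal P$, so we may work on it.

At time $1-\delta$, label each segment by the time at which its upper end was created. The stack is sorted by these labels. Row $i$ has been divided by a Poisson process of rate $\lambda(1-\delta-T_i)$. Apart from its uppermost piece, its pieces have independent uniform labels in $[T_i,1-\delta]$. By the law of large numbers, the length of row $i$ with label at most $s$ tends to $l_is$ in probability, uniformly in $s$. So every window of the stack of length $z$ contains $l_iz/A+o_P(1)$ of row $i$.

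The longest segment has length $O_P(\lambda^{-1}\log\lambda)$, and there are $O_P(\lambda^{1/2})$ later cuts. These cuts move a total length $o_P(1)$, and the remaining material is popped in order. Thus $L_{ij}=l_ia_j/A+o_P(1)$. ∎

## B Avoiding the excluded cells

We prove Theorem 4.2. Rescale so that $\lambda=1$. Constants may depend on $K$, and $C_r$ may also depend on $r$.

The hypotheses give $\sum_vb_v^2\ge cN$ and $b_v\le K$. Hence $\mu$ and $\Lambda$ are of order $N$, we have $q_1\ge c$, and one run of Algorithm 1 costs $O(N\log N)$. It remains to prove the probability bound.

Call a loan *bad* if its cell lies in $\mathcal F$. Join each loan $e$ to $\sigma e$ by a *row link* and to $\tau e$ by a *column link*. Distances between loans refer to this graph, whose degrees are at most four. We show that the bad loans lie in a few small connected sets, and then rewire those sets.

### B.1 Small sets around the bad loans

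Take $N$ large enough that $A\ge2K^2$. Root a map at a loan $e$ and run the inverse procedure of Step 2 in the proof of Theorem 3.2. Stop when the opened columns first have total at least $2K^2$. Let $H(e)$ be the set of loans in these columns. It is connected and contains $e$. Its total amount lies between $2K^2$ and $K':=2K^2+K$.

**Lemma B.1.** $\ \mathbb E\sum_{e\text{ bad}}|H(e)|\le C$.

*Proof.* We have $|\mathcal F|\le KN$ and $M+1\ge N$. By Lemma A.1, it suffices to show that $\mathbb E^{ij}[\,|H(\text{root})|;\mathcal P]\le C$ for all $i,j$.

The columns of $H(\text{root})$ are the last ones popped. The *final phase* begins just before the first of these pops. During it, the height is at most $K'$.

Generate the cuts from $\Pi$. For an operation at time $s$, consider the segments that it leaves unchanged in the stack. Call the operation *shallow* if those among them that contain no point of $\Pi$ after time $s$ have total length at most $K'$.

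We claim that $|H(\text{root})|$ is at most the number of shallow operations. Each push or cut puts a segment on top. Its *remnant* is the part that later stays in place, namely the upper part after a cut and the lower part after a pop. Every segment of the stack is the remnant of exactly one operation. Each loan of $H(\text{root})$ is either the piece split off by a pop in the final phase, or a whole remnant removed in that phase. Charge it to the corresponding operation. No operation is charged twice.

A pop in the final phase is shallow, because the height is at most $K'$. Now take a push or cut whose remnant is present during the final phase. While the remnant is present, no pop reaches the segments below it. Those that are never cut are therefore still there, and so have total length at most $K'$. This proves the claim.

Condition on all arrival times and on $\Pi$ up to an operation at time $s$. The unchanged segments have lengths $z\le K$, with total at least $X(s)-K$. They avoid the later points of $\Pi$ independently, each with probability at least $e^{-K}$. Put $\gamma=e^{-K}(1-e^{-K})/K\le1/2$. By the exponential Markov inequality, the operation is shallow with conditional probability at most
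$$e^{K'}\prod_z\big(1-e^{-K}(1-e^{-z})\big)\le Ce^{-\gamma X(s)}.$$

We sum this bound over the operations. The first and last contribute at most 2. Cuts occur at rate at most $A\le KN$. Every other arrival time has density at most $\varphi(K)$, and fixing it changes $X(s)$ by at most $K$. Finally, setting $T_i=0$ and $T_j=1$ only raises $X$. By Jensen's inequality and (6),
$$\mathbb E^{ij}[\,|H(\text{root})|;\mathcal P]\le2+CN\int_0^1\mathbb E_{Q_1}e^{-\gamma X(s)}ds\le2+CN\int_0^1e^{-4\gamma\Lambda\min(s,1-s)}ds.$$
The right side is bounded, since $\Lambda\ge cN$. ∎

### B.2 Rewiring

We now work with numbered maps, whose posterior density depends only on $M$.

A *patch* is a set $H$ of loans together with a spanning tree of links on $H$. The row links of this tree divide $H$ into runs of consecutive loans, which we call *row parts*. Its column links likewise define *column parts*. There are $2|H|-(|H|-1)=|H|+1$ parts. Each loan joins its row part to its column part, and the resulting graph on the parts is connected. It is therefore a tree.

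To *rewire* the patch, choose another bipartite tree on the same parts, with positive amounts and the same total at each part. Order the new loans at each part and insert them in place of the old run. The new loans reuse the old numbers. This operation has three properties.

1. It preserves the totals, $M$ and connectedness. It also preserves volume, because the amounts on either tree are a unimodular function of all but one of the part totals.
2. The new loans, linked consecutively within each part, form a patch. A rewiring of this patch undoes the operation.
3. A given loan lies in at most $C_r$ patches with at most $r+1$ loans, and each of these has at most $C_r$ rewirings.

Suppose a rule sends a set $S$ of maps into a set $S'$ by rewirings, and each image has at most $C$ preimages. By property 1, the posterior measure of $S$ is at most $C$ times that of $S'$. The same holds for maps with marked loans.

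A nonempty proper set of parts is balanced only if the amounts satisfy a nontrivial linear equation. By Fubini's theorem, for almost all totals, almost no map has a patch with such a set. Until the last paragraph, we assume that the totals have this property. Every vertex of the transportation polytope of the part totals is then a spanning tree with positive amounts, and can be used for rewiring.

Let $J_r$ be the number of ordered pairs of loans $(e,f)$, at distance at most $r$, such that the row of $e$ and the column of $f$ form a cell of $\mathcal F$.

**Lemma B.2.** $\ \mathbb EJ_r\le C_r$.

*Proof.* Given such a pair, a shortest path from $e$ to $f$ is a patch with at most $r+1$ loans. The transportation polytope of its parts contains a strictly positive matrix. So some vertex has a loan $h$ joining the row part of $e$ to the column part of $f$. Rewire to that vertex. Then $h$ is bad.

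By properties 2 and 3, the new map and $h$ determine the old map and $(e,f)$ up to $C_r$ possibilities. Hence $\mathbb EJ_r$ is at most $C_r$ times the expected number of bad loans. That expectation is bounded by Lemma B.1. ∎

### B.3 Proof of Theorem 4.2

Let $U$ be the union of the sets $H(e)$ over all bad loans $e$. By the two lemmas and Markov's inequality, there are constants $r$ and $y$ such that
$$S=\{|U|\le r,\ J_r\le y\}$$
has probability at least $1/2$.

Take a map in $S$. Choose a spanning tree of links in each connected component of $U$. This gives at most $r$ disjoint patches. Each contains a bad loan and has total amount at least $2K^2$.

We use the max-flow criterion of Gandy & Veraart (2016, Theorem 2.3). It states that a nonnegative matrix with given totals, vanishing on a given set of cells, exists if and only if the following holds: whenever all cells of a rectangle belong to that set, the totals of its rows and columns add up to at most the grand total.

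Apply this to the parts of one patch, excluding the pairs of parts whose cell lies in $\mathcal F$. The condition is trivial for an empty rectangle. A nonempty excluded rectangle involves parts of at most $K$ rows and at most $K$ columns. Its totals therefore add up to at most $2K^2$, and the condition holds. So the face of the polytope that avoids $\mathcal F$ is nonempty. Rewire each patch to a vertex of this face. The resulting map has no bad loan.

We bound the number of preimages. A path of links that avoids the new loans was already a path in the old map. There are at most $r$ new loans, so the new map has $J_r\le y+C_r$. Each new patch has a loan in the row and a loan in the column of a former bad loan. It therefore contains a pair counted by $J_r$. Given the new map, there are thus boundedly many choices for the patches, and boundedly many ways to undo their rewiring. It follows that
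$$\mathbb P(\text{no bad loan})\ge\mathbb P(S)/C\ge c .$$

This proves the bound for almost all totals. To extend it, fix an assignment of cells and write the amounts on a spanning tree as affine functions of the other amounts. At generic totals, none of these functions vanishes identically, since that would require a bridge with a balanced side. The volume is therefore continuous at generic totals. By (3), the sums over $M$ converge locally uniformly, so $\mathbb P(\text{no bad loan})$ is continuous there too. Nearby totals satisfy the hypotheses with $K+1$ in place of $K$. The bound thus holds for all generic totals, with the constant for $K+1$. ∎
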